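\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ar}{ar}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\C}{\mathbb C}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\fg}{\mathfrak g}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\title{On the Number of Variables Needed to Express GOE Averages\\ with Half-Integer Powers of Characteristic Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averages of products and ratios of GOE characteristic polynomials reduce to Pfaffians of two-point kernels. Fyodorov and Nock asked for a similar structure when the denominator contains $L$ square roots, and obtained Bessel-function formulas for $L=2$ in the bulk limit. We prove that no reduction to kernels in a bounded number of variables exists. For every matrix size, every number of factors in the numerator and every $L\ge2$, a finite formula built from algebraic operations and arbitrary analytic functions must use a function of at least $L$ variables, provided the spectral parameters are independent. For nonzero bulk limits with square roots on both sides of the real axis the corresponding number is $L-1$. Both bounds are attained. We also show that the bulk average giving the Laplace transform of the local density of states cannot be expressed in this way through functions of one variable.
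\end{abstract}

\section{Motivations, background and results}

\subsection{Introduction}

The purpose of this article is to determine how simple a closed formula can be for the averages
\begin{equation}\label{C}
\cC_{K,L}(\mu_F;\mu_B)=\left\langle\frac{\prod_{a=1}^K\det(\mu_{Fa}-H)}{\prod_{j=1}^L\det^{1/2}(\mu_{Bj}-H)}\right\rangle .
\end{equation}
Here $H$ belongs to the Gaussian Orthogonal Ensemble (GOE) of size $N$, with density proportional to $\exp(-\frac N4\tr H^2)$, and $\det^{1/2}$ is the product of the principal square roots of the eigenvalues. The first $p$ parameters $\mu_{Bj}$ range over the upper half-plane and the other $q=L-p$ over the lower one. We put $s_j=\sgn\im\mu_{Bj}$ and $S=\diag(s_1,\dots,s_L)$.

Fyodorov and Nock \cite{FN} wrote $\cC_{1,1}$ as a $2\times2$ determinant of functions of one variable. They expressed the bulk limits of $\cC_{1,2}$, $\cC_{2,2}$ and a degenerate case of $\cC_{2,4}$ through exponentials and Bessel functions. They left open the general case, and asked whether \eqref{C} has a determinantal or Pfaffian structure resembling the one known for integer powers. To exclude such formulas one must say what a formula is. We use a generous definition.

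\begin{definition}
A holomorphic function $f(z_1,\dots,z_m)$ has \emph{arity at most $d$} if, on some nonempty connected open subset of its domain, there are holomorphic functions $f_1,\dots,f_r=f$ such that each $f_i$ is either
\begin{itemize}
\item[(a)] algebraic over $\C(z,f_1,\dots,f_{i-1})$, or
\item[(b)] equal to $h(u_1,\dots,u_d)$, where the $u$'s are among $f_1,\dots,f_{i-1}$ and $h$ is any holomorphic function of $d$ variables.
\end{itemize}
The least such $d$ is denoted by $\ar f$.
\end{definition}

For example, any finite sum of ratios of determinants and Pfaffians of two-point kernels has arity at most $2$, whatever their sizes and whatever the kernels. Differentiation does not increase the arity, by the chain rule. Neither does freezing some variables at generic values in the open set.

\subsection{Motivations and background}

\begin{itemize}
\item \textbf{Integer powers.} If the $\mu_{Bj}$ coincide in pairs, the Pfaffian formulas of Borodin and Strahov \cite{BS} and of Kieburg and Guhr \cite{KG} give arity at most $2$ for any number of factors. This is the structure to which \cite{FN} refers.

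\item \textbf{Half-integer powers.} A square root can be absorbed into the weight of skew-orthogonal polynomials, as in \cite{Mo,AGKWW}. The resulting kernels depend on every parameter so absorbed. Fyodorov and Keating \cite{FK} obtained multiple integrals for negative moments. Desrosiers and Liu \cite{DL}, extending Kaneko \cite{Kan}, derived holonomic systems for ratios of the type \eqref{C}. Belga Fedeli and Fyodorov \cite{BF} reduced special cases of $\cC_{2,4}$ to double integrals. These works supply representations. We know of no earlier lower bound for \eqref{C}.

\item \textbf{Local density of states.} For $|E|<2$ and $a,b>0$ let
\begin{equation}\label{ldos}
R_N(a,b)=\left\langle\frac{\det^{1/2}[(E-H)^2+a^2/N^2]}{\det^{1/2}[(E-H)^2+b^2/N^2]}\right\rangle .
\end{equation}
For large $N$ this gives the Laplace transform of the distribution of the local density of states (LDoS). The parameter $a$ is the level broadening, and $b^2-a^2$ is proportional to the Laplace variable. Taniguchi and Prigodin \cite{TP} arrived at a five-fold integral, and \cite{FN} lists the evaluation as an open problem. The distribution itself was found by another route \cite{SSF}. At $a=0$, $E=0$ the average becomes the characteristic function of an off-diagonal entry of the Wigner $K$-matrix, for which \cite{FN} found the limit
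\begin{equation}\label{Kab}
\frac2\pi\Big(bK_0(b)+\int_b^\infty K_0(y)\,dy\Big).
\end{equation}

\item \textbf{Superpositions.} Our definition comes from Hilbert's thirteenth problem and, for $d=1$, from Ostrowski \cite{Ost}. Related questions for hypergeometric and differentially algebraic functions are studied in \cite{Sad,Ste}, and a differential version of essential dimension in \cite{Tsui}. Our tool is differential Galois theory \cite{PS}. The use of K\"ahler differentials in Appendix~\ref{appA} borrows from Ax \cite{Ax} and from the linearisation approach to irreducibility of Painlev\'e equations \cite{Cas}. The computation of Galois groups in Appendix~\ref{appB} follows the method of Katz \cite{Katz}.
\end{itemize}

\subsection{The results}

\begin{theorem}[Finite $N$]\label{T1}
Let $N\ge1$, $K\ge0$ and $L=p+q\ge2$, with any $p,q\ge0$. As a function of its $K+L$ parameters, $\cC_{K,L}$ has arity exactly $L$.
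\end{theorem}

For the bulk regime write $E=2\sin\theta$ with $|\theta|<\pi/2$, fix $\omega_F\in\C^K$, and put
\[
\cC_N(\omega)=\cC_{K,L}\Big(E+\frac{i\omega_F}N;E+\frac{i\omega}N\Big),\qquad
\omega\in\cU=\Big\{|\arg(s_j\omega_j)|<\frac\pi2-|\theta|,\ j=1,\dots,L\Big\}.
\]
The domain $\cU$ contains all the real $\omega$ considered in \cite{FN}. As observed there, the leading asymptotics may oscillate with $N$. We therefore call a \emph{bulk limit} any nonzero locally uniform limit of $c_N\cC_N$ on $\cU$ along a subsequence, where the $c_N$ are constants.

\begin{theorem}[Bulk]\label{T2}
Let $p,q\ge1$, $K\ge0$, $|E|<2$ and $\omega_F\in\C^K$. Every infinite set of $N$ with $\cC_N\not\equiv0$ contains a subsequence having a bulk limit. Every bulk limit has arity exactly $L-1$.
\end{theorem}

These theorems concern independent parameters. The arity can drop when parameters are tied together, as integer powers show. The average \eqref{ldos} is such a degenerate case of $\cC_{2,4}$ and needs its own argument.

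\begin{theorem}[LDoS]\label{T3}
Let $|E|<2$. Every sequence $N\to\infty$ has a subsequence along which $R_N(a,b)$ converges for all $a,b>0$. Every such limit $R$ extends holomorphically to $|\arg a|,|\arg b|<\frac\pi2-|\theta|$, and $\ar R=2$.
\end{theorem}

For the formulas of \cite{FN} this means the following.
\begin{itemize}
\item The finite-$N$ determinant of one-variable functions for $\cC_{1,1}$ has no analogue for any $L\ge2$. No determinant or Pfaffian of two-point kernels exists for any $L\ge3$, even if the kernels may depend on $N$, $K$ and $L$.
\item For $p,q\ge1$ the bulk formulas in Bessel functions stop at $L=2$. At $L=3$ no special functions of one variable suffice, and the general $\cC_{2,4}$ needs functions of three variables.
\item Formula \eqref{Kab} has no extension to variable broadening $a>0$ in terms of functions of one variable.
\end{itemize}
Definite integrals, infinite series, and Pfaffians whose entries depend on all the $\mu_{Bj}$ are not excluded.

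\section{Derivation of the main results}

We first describe a family of one-fold integrals which cannot be simplified. We then show that a formula for any of the averages would simplify them.

\subsection{An obstruction coming from one-fold integrals}

Let $k=\C(z_1,\dots,z_m)$ be the field of rational functions of the independent parameters, and $\bar k$ its algebraic closure. A \emph{differential field} will mean an extension $F$ of $k$ with commuting derivations $\partial_1,\dots,\partial_m$ extending the partial derivatives. Put $df=\sum\partial_jf\,dz_j$. For $v\in F^d$ let
\[
F_v=\{f\in F:\ df\in \mathrm{span}_F(dv_1,\dots,dv_d)\}
\]
be the subfield of ``functions of $v$''. A \emph{$d$-step} is an extension $F\subset F'$ of algebraically closed differential fields such that $F'$ is algebraic over $F(F'_u)$ for some $u\in F^d$. A \emph{$d$-tower} is a field reached from $\bar k$ by finitely many $d$-steps.

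A function of arity at most $d$ lies in a $d$-tower. To see this, work inside an algebraic closure of the field of meromorphic functions on the open set, and adjoin all functions of $u$ at each use of rule (b).

For $L\ge2$ put
\[
P(t)=\prod_{j=1}^L(t-x_j),\qquad w(t)=e^{-V(t)}P(t)^{-1/2}.
\]
We need three cases, each with its own value of $d$:
\begin{center}
\begin{tabular}{llll}
(i) & $V=t^2/2$, & $k=\C(x_1,\dots,x_L)$, & $d=L-1$;\\
(ii) & $V=t$, & $k=\C(x_1,\dots,x_L)$, & $d=L-2$;\\
(iii) & $V=t$, & $k=\C(a,b)$, \ $x=(a,b,-a,-b)$, & $d=1$.
\end{tabular}
\end{center}
Let $\epsilon=\deg V-1$ and $n=L+\epsilon$. On $k[t,1/P]$ define $\nabla f=w^{-1}\partial_t(fw)$, and let $\partial_j$ act by $f\mapsto w^{-1}\partial_j(fw)$. The integrals $\int fw\,dt$ are governed by the differential module
\[
\cM=k[t,1/P]\big/\nabla k[t,1/P].
\]
The operator $\nabla$ lowers the order at each $x_j$ by exactly one and raises the degree at infinity by $\epsilon$. Hence every class has a polynomial representative, and the polynomials representing zero are the $\nabla(Pf)$ with $f\in k[t]$. Thus $1,t,\dots,t^{n-1}$ is a basis. The same count shows that the classes $y_j=(t-x_j)^{-1}$, together with $y_0=1$ if $\epsilon=1$, are independent. Partial fractions and integration by parts give $dy=Ay$ in this second basis, where, in terms of matrix units,
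\begin{equation}\label{A}
A=-\sum_{j}e_{jj}\,dV(x_j)-\frac12\sum_{j<l}(e_{jj}+e_{ll}-e_{jl}-e_{lj})\,d\log(x_j-x_l)
+\epsilon\sum_j\big(\tfrac12e_{0j}-e_{j0}\big)dx_j .
\end{equation}
The indices $j,l$ run from $1$ to $L$.

\begin{proposition}\label{P1}
Let $F$ be a $d$-tower. In cases {\rm(i)} and {\rm(ii)} the modules $\Lambda^r\cM\otimes F$, $0\le r\le n$, are irreducible. In case {\rm(iii)} we have $\Lambda^2\cM\otimes\bar k=W'\oplus W''$, where $W'$ is a trivial module (possibly zero) and $W''\otimes F$ is irreducible of dimension at least $5$.
\end{proposition}

The proof occupies the two appendices. We shall use it through the fact that an irreducible module of dimension greater than one has no nonzero homomorphism to $F$.

\subsection{Finite matrix size: proof of Theorem \ref{T1}}

Let $O(p,q)=\{T:T^TST=S\}$. We identify vectors with diagonal matrices and write $\Delta$ for the Vandermonde determinant.

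\begin{lemma}\label{ins}
Let $\mathfrak m$ be a complex measure on real $L\times L$ matrices $Q\ge0$, invariant under $Q\mapsto TQT^T$ for $T\in O(p,q)$. Assume that $\hat{\mathfrak m}(W)=\int e^{-\tr QW}d\mathfrak m$ converges absolutely for symmetric $W$ with $\re W>0$. Put $\psi(x)=\hat{\mathfrak m}(Sx)$. For every polynomial $f$,
\[
\int f(Q)e^{-\tr QSx}\,d\mathfrak m=\mathcal D_f\psi(x),
\]
where $\mathcal D_f$ is a differential operator independent of $\mathfrak m$, with coefficients in $\C[x,1/\Delta(x)]$.
\end{lemma}

\begin{proof}
The identity $\hat{\mathfrak m}(T^TWT)=\hat{\mathfrak m}(W)$ extends analytically to complex $T$ near the identity with $T^TST=S$. If the $x_j$ are distinct, such matrices diagonalise every $W$ near $Sx$, by the inverse function theorem. So for these $W$
\begin{equation}\label{rad}
\hat{\mathfrak m}(W)=\psi(\text{eigenvalues of }SW).
\end{equation}
Differentiate in $W$ at $Sx$. By perturbation theory the derivatives of the eigenvalues lie in $\C[x,1/\Delta]$.
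\end{proof}

The upper bound in Theorem \ref{T1} holds because $\cC_{K,L}$ is a polynomial in $\mu_F$. Its top coefficient is $\Psi_N:=\cC_{0,L}$, which is obtained by differentiation. So it suffices to prove $\ar\Psi_N\ge L$. In this subsection we rescale $H$ to have density proportional to $e^{-\tr H^2/2}$.

\medskip\noindent\emph{Lowering $N$.}
Let $\mathfrak m_N$ be the image of $\pi^{-NL/2}dX$, $X\in\mathbb R^{N\times L}$, under $X\mapsto Q=X^TX$. Represent the $j$th square root by a Gaussian integral over the $j$th column of $X$, and average over $H$. As in \cite{FK,FN}, this gives
\begin{equation}\label{PsiN}
\Psi_N(\mu)=\mathrm{const}\int e^{-\frac12\tr(QS)^2+i\tr QS\mu}\,d\mathfrak m_N(Q)
\end{equation}
with a nonzero constant. Since $\hat{\mathfrak m}_N(W)=(\det W)^{-N/2}$, we have the classical identity for Riesz distributions $\mathfrak m_N=\det(\partial_Q)\,\mathfrak m_{N+2}$. Here $\partial_Q$ is normalised by $\partial_Qe^{\tr QW}=We^{\tr QW}$.

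The integrand of \eqref{PsiN} is an admissible test function. Indeed, for $Q\ge0$ and $\|Q'\|\le\eta\le1$ we have $\tr((Q+Q')S)^2\ge-C\eta(1+\|Q\|)$, while $\im\tr QS\mu\ge c\|Q\|$. Hence the integrand and its derivatives decay exponentially on a small uniform neighbourhood of the cone.

Integration by parts expresses $\Psi_N$ as the integral \eqref{PsiN} for $N+2$ with a polynomial in $Q$ and $\mu$ inserted. By Lemma \ref{ins}, $\Psi_N\in k[\partial]\Psi_{N+2}$. Thus $\ar\Psi_{N+2}\ge\ar\Psi_N$, and only $N=1,2$ remain. We use case (i) with $x=\mu$.

\medskip\noindent\emph{The case $N=1$.}
The map $f\mapsto\int_{\mathbb R}fw\,dt$ is a homomorphism from $\cM$ to meromorphic functions, and it sends $1$ to a nonzero multiple of $\Psi_1$. The class $1$ generates $\cM$. If $\Psi_1$ lay in an $(L-1)$-tower $F$, we would get a nonzero homomorphism $\cM\otimes F\to F$, contrary to Proposition \ref{P1}.

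\medskip\noindent\emph{The case $N=2$.}
Define the antisymmetric form
\[
J(f,g)=\iint_{\mathbb R^2}\sgn(t'-t)f(t)g(t')w(t)w(t')\,dt\,dt'.
\]
Then $J(1,t)$ is a nonzero multiple of $\Psi_2$, and
\begin{equation}\label{J}
J(\nabla h,g)=2\int_{\mathbb R}\frac{hg}{P}\,e^{-t^2}dt\in k\qquad\text{if } hg/P\in k[t].
\end{equation}
Using polynomial representatives, $J$ therefore defines a $k$-linear map $\bar J$ from $\Lambda^2\cM$ to meromorphic functions modulo $k$.

This map commutes with $\partial_j$. To check this, put $h_j=-P(t)/[(t-x_j)P'(x_j)]$. For $f\in k[t]$, comparing poles gives $w^{-1}\partial_j(fw)=f^\sharp+f(x_j)\nabla h_j$ with $f^\sharp\in k[t]$. Hence
\[
\partial_jJ(f,g)=J(f^\sharp,g)+J(f,g^\sharp)+J\big(\nabla h_j,\;f(x_j)g-g(x_j)f\big),
\]
and the last term lies in $k$ by \eqref{J}.

Suppose that $\Psi_2$ lies in an $(L-1)$-tower $F$. Since $1\wedge t$ generates $\Lambda^2\cM$, the map $\bar J$ takes values in $F/k$. The ring $F\otimes_{\bar k}F$ is a differential domain. The algebraic closure $\tilde F$ of its fraction field is again an $(L-1)$-tower, obtained by performing the steps of one copy after those of the other. Composing $\bar J$ with $f\mapsto f\otimes1-1\otimes f$ gives a homomorphism $\Lambda^2\cM\to\tilde F$. It vanishes by Proposition \ref{P1}, because $n\ge3$. Therefore $\Psi_2$ is an algebraic function.

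A finite limit of an algebraic function, as one variable tends to infinity, is algebraic in the others: divide its equation by the top power of that variable. Multiplying $\Psi_2$ by $\mu_2\cdots\mu_L$ and sending these variables to $\pm i\infty$ in turn, we find that $\langle\det^{-1/2}(\mu_1-H)\rangle$ is algebraic for $N=2$. For a $2\times2$ matrix, $\det^{-1/2}(\mu_1-H)$ is the mean of $(\mu_1-u^THu)^{-1}$ over unit vectors $u$. So this average is $\langle(\mu_1-H_{11})^{-1}\rangle$, the Cauchy transform of a Gaussian. It continues to a nonzero entire function which tends to zero along a ray. An entire algebraic function is a polynomial, so this is a contradiction. \qed

\subsection{The bulk limit: proof of Theorem \ref{T2}}

For $T\in O(p,q)$ let $T_+$ and $T_-$ consist of its first $p$ and last $q$ columns, and put $Q_+=T_+T_+^T=S+T_-T_-^T$. With $dT$ the Haar measure, define
\[
\Phi(x)=\int_{O(p,q)}e^{-\tr Q_+Sx}\,dT,\qquad \re(s_jx_j)>0 .
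\]
The integral converges because the measure of $\{\|T\|\le\rho\}$ grows polynomially in $\rho$.

As noted in \cite{FN}, the numerator makes the integrand of \eqref{C} vanish at the saddle point, sometimes to high order. The next lemma avoids computing that order.

\begin{lemma}\label{lap}
There is a finite-dimensional space $\cV$, depending only on $K,p,q,E$, of functions of the form
\begin{equation}\label{V}
\psi(\omega)=\exp\Big(\tfrac12e^{-i\theta}\textstyle\sum_j\omega_j\Big)\displaystyle\int\pi(Q_+,\omega)\,e^{-\cos\theta\,\tr Q_+S\omega}\,dT,\qquad\pi\text{ a polynomial},
\end{equation}
with the following property. For each fixed $\omega_F$ there are $g_N\in\cV$ such that $\cC_N=g_N+o(\|g_N\|)$ locally uniformly on $\cU$. Here $\|\cdot\|$ is any norm on $\cV$.
\end{lemma}

\begin{proof}
\emph{Exact formula.} Use the Gaussian integrands $\exp[\frac{iN}2s_jX_j^T(\mu_{Bj}-H)X_j]$ and complete the square in $H$. The numerator is replaced by
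\[
f_N=\Big\langle\prod_a\det(\mu_{Fa}-H+iXSX^T)\Big\rangle .
\]
By orthogonal invariance, for $N\ge L$ this is a symmetric polynomial of degree at most $\ell=KL$ in the eigenvalues $b_1,\dots,b_L$ of $QS$. We may assume $f_N\ne0$, since otherwise $\cC_N=0$.

The density of $\mathfrak m_N$ is proportional to $(\det Q)^{(N-L-1)/2}$. Write $Q=TrT^T$ with $T\in O(p,q)$ and $r$ positive diagonal. Then $b_j=s_jr_j$ and $dQ\propto|\Delta(b)|\,dr\,dT$. Up to a factor independent of $\omega$,
\begin{equation}\label{exact}
\cC_N(\omega)\propto\int_{r>0}|\Delta(b)|\,f_N(b)\,\varphi(r;\omega)\prod_jr_j^{-(L+1)/2}e^{-Nh_{s_j}(r_j)}\,dr,
\end{equation}
where
\[
h_s(r)=\frac{r^2}4-isr\sin\theta-\frac12\log r,\qquad
\varphi(r;\omega)=\int e^{-\frac12\tr TrT^TS\omega}\,dT .
\]
The function $\varphi$ is symmetric in the first $p$ and in the last $q$ of the $r_j$. We call such functions bisymmetric. For $\omega$ in a compact subset of $\cU$, it is holomorphic near $\{|\arg r_j|\le|\theta|,\ r_j\neq0\}$, and on that set it is bounded by $C(1+\max_j|r_j|^{-C})$.

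\emph{Contours.} Order the variables within each of the two groups, so that $|\Delta(b)|$ becomes a polynomial. We move the group with sign $s$, keeping it ordered, to the following contour: the segment from $0$ to $(1+\eta)e^{is\theta}$, then the horizontal half-line to $+\infty$. Here $\eta>0$ is small. For large $N$ this is allowed by Stokes' theorem, as the faces $r_j=r_l$ contribute nothing. We have
\[
\frac{d}{d\rho}\re h_s(\rho e^{is\theta})=\frac{(\rho-1)(1+\rho\cos2\theta)}{2\rho},\qquad
\frac{\partial\re h_s(r)}{\partial\re r}=\frac{\re r}2\big(1-|r|^{-2}\big).
\]
So on this contour $\re h_s$ has a unique minimum, which is nondegenerate and lies at $e^{is\theta}$.

\emph{Expansion.} Put $r^*_j=e^{is_j\theta}$ and $r_j=r_j^*(1+y_j/\sqrt N)$. Let $\mathcal P$ be the space of bisymmetric polynomials in $y=(y_+,y_-)$ of degree at most $\ell$. Choose a basis $P_\alpha$, homogeneous in each group of variables, with total degrees $|\alpha|$. Write $f_N$ as a constant times $\tilde f_N(y)$, where $\tilde f_N\in\mathcal P$ has norm one. Near $r^*$, Taylor's formula reads
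\[
\varphi(r;\omega)=\sum_\alpha N^{-|\alpha|/2}P_\alpha(y)\psi_\alpha(\omega)+O\big((|y|/\sqrt N)^{\ell+1}\big).
\]
On the whole contour $|\tilde f_N|\le CN^{\ell/2}(1+|r|)^\ell$, so the region away from $r^*$ contributes an exponentially small error. Laplace's method gives, with constants $\kappa_N$,
\begin{equation}\label{exp}
\cC_N=\kappa_N\Big[\sum_\alpha N^{-|\alpha|/2}\big(B(\tilde f_N,P_\alpha)+o(1)\big)\psi_\alpha+O(N^{-(\ell+1)/2})\Big].
\end{equation}
The terms $o(1)$ do not depend on $\omega$, and
\[
B(f,g)=\int_{\mathbb R^L}fg\,|\Delta(y_+)\Delta(y_-)|\,e^{-c_+|y_+|^2-c_-|y_-|^2}dy,\qquad c_\pm=\tfrac14(1+e^{\pm2i\theta}).
\]
Note that $\re c_\pm>0$. By homogeneity, the matrix $B(P_\alpha,P_\beta)$ is obtained from the positive definite one with $c_\pm=1$ by multiplying rows and columns by nonzero numbers. Thus $B$ is nondegenerate, and $\max_\alpha|B(\tilde f_N,P_\alpha)|$ is bounded away from zero.

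Let $\cV$ be the span of the $\psi_\alpha$. If they are linearly independent, the sum in \eqref{exp} has norm at least $cN^{-\ell/2}$ and dominates the remainder, as required.

\emph{Independence.} A relation among the $\psi_\alpha$ is a linear functional $\lambda$ on bisymmetric $\ell$-jets at $r^*$ which kills $\varphi(\cdot\,;\omega)$ for all $\omega$. Let $\chi$ be a symmetric polynomial in $b$. By Lemma \ref{ins}, some differential operator in $\omega$, independent of $r$, sends $\varphi$ to $\chi\varphi$. This holds for real $r$, and hence near $r^*$. So $\lambda$ kills every $\chi\varphi$.

At $r^*$ the two groups of $b_j$ take the different values $e^{i\theta}$ and $-e^{-i\theta}$. By Hermite interpolation, each power sum of either group has the same jet as $\sum_j\chi_0(b_j)$ for some polynomial $\chi_0$. Hence the jets of the $\chi$ exhaust all bisymmetric jets. Finally,
\begin{equation}\label{rstar}
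Tr^*T^T=2\cos\theta\,Q_+-e^{-i\theta}S,
\end{equation}
so $\varphi(r^*;\omega)\ne0$ for real $\omega$. Therefore $\lambda=0$.

\emph{Form of $\psi_\alpha$.} Differentiating $\varphi$ at $r^*$ and using \eqref{rstar} gives \eqref{V} with a polynomial in $T$ and $\omega$ in place of $\pi$. Average it over the right action of $O(p)\times O(q)$. By the first fundamental theorem of invariant theory it becomes a polynomial in $T_+T_+^T=Q_+$, $T_-T_-^T=Q_+-S$ and $\omega$.
\end{proof}

We next identify $\Phi$. The calculation with the Vandermonde determinant below is the standard one for Selberg-type integrals \cite{Kan,DL}.

\begin{lemma}\label{Phi}
In case {\rm(ii)} there is an isomorphism $\Lambda^p\cM\to k[\partial]\Phi$ sending $1\wedge t\wedge\dots\wedge t^{p-1}$ to $\Phi$.
\end{lemma}

\begin{proof}
Put
\[
\mathcal L_j=\partial_j^2+\partial_j+\frac12\sum_{l\ne j}\frac{\partial_j-\partial_l}{x_j-x_l},\qquad \mathcal T=\sum_j\partial_j .
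\]
The matrix $\Pi=Q_+S$ satisfies $\Pi^2=\Pi$ and $\tr\Pi=p$. The second relation gives $\mathcal T\Phi=-p\Phi$. Take $W=Sx+\tau(e_{jl}+e_{lj})$ in \eqref{rad}. To second order the eigenvalues $x_j,x_l$ move by $\pm\tau^2s_js_l/(x_j-x_l)$. Comparing the terms in $\tau^2$ gives
\[
\int\Pi_{jl}\Pi_{lj}\,e^{-\tr\Pi x}dT=\frac{(\partial_j-\partial_l)\Phi}{2(x_j-x_l)} .
\]
Thus $\Pi_{jj}=\sum_l\Pi_{jl}\Pi_{lj}$ becomes $\mathcal L_j\Phi=0$.

The element $\Delta_r=1\wedge t\wedge\dots\wedge t^{r-1}\ne0$ of $\Lambda^r\cM\subset\cM^{\otimes r}$ corresponds to the integrand $\Xi=\Delta(t)\prod_{i=1}^rw(t_i)$. Put $\gamma_j=\sum_i(t_i-x_j)^{-1}$ and $\gamma_j'=\sum_i(t_i-x_j)^{-2}$. Then $\partial_j\Xi=\frac12\gamma_j\Xi$ and $\partial_j^2\Xi=(\frac14\gamma_j^2+\frac12\gamma_j')\Xi$. Partial fractions give
\[
\sum_i\partial_{t_i}\frac{\Xi}{t_i-x_j}
=-\Big(\gamma_j'+\frac{\gamma_j^2}2+\gamma_j+\frac12\sum_{l\ne j}\frac{\gamma_j-\gamma_l}{x_j-x_l}\Big)\Xi=-2\mathcal L_j\Xi .
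\]
Also $(\mathcal T+\sum_i\partial_{t_i})\Xi=-r\Xi$. Hence $\mathcal L_j\Delta_r=0$ and $\mathcal T\Delta_r=-r\Delta_r$.

The module $k[\partial]/\sum_jk[\partial]\mathcal L_j$ is spanned by square-free monomials in the $\partial_j$, so its dimension is at most $2^L$. Map it to $\bigoplus_{r=0}^L\Lambda^r\cM$ by $1\mapsto\sum_r\Delta_r$. Polynomials in $\mathcal T$ separate the $\Delta_r$, and each $\Delta_r$ generates $\Lambda^r\cM$ by irreducibility. So the map is onto a space of dimension $2^L$, and is an isomorphism. Consequently $\sum_r\Delta_r\mapsto\Phi$ defines a homomorphism. Since $\mathcal T\Phi=-p\Phi$, it sends $\Delta_p$ to $\Phi$. It is injective on the irreducible module $\Lambda^p\cM$.
\end{proof}

We can now prove Theorem \ref{T2}. By Lemma \ref{lap} and compactness of the unit sphere of $\cV$, the functions $\cC_N/\|g_N\|$ have nonzero subsequential limits. Conversely, if $c_N\cC_N$ converges, then $c_ng_N$ is bounded and has the same limit. So every bulk limit $\cC$ lies in $\cV$.

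Put $x=\omega\cos\theta$. By Lemma \ref{ins}, $\cC$ is the exponential in \eqref{V} times a nonzero element of $k[\partial]\Phi$. Since $e^{px_L}\Phi$ depends only on the differences $x_j-x_L$, we get $\ar\cC\le L-1$.

By Lemma \ref{Phi}, $k[\partial]\cC$ is the tensor product of $\Lambda^p\cM$ with a module of dimension one. It has dimension $\binom Lp\ge2$, and by Proposition \ref{P1} it remains irreducible over every $(L-2)$-tower. So $\cC$ lies in no such tower. \qed

\subsection{The local density of states: proof of Theorem \ref{T3}}

Take $K=2$, $p=q=2$ and $\omega_F=(a,-a)$, and write $\cC_N(a;\omega)$ for the resulting function. Then $R_N(a,b)=\cC_N(a;a,b,-a,-b)$.

Let $a$ be complex with $|a|\le\rho$, and let $\omega\in\cU$ be real with all $|\omega_j|\ge\rho$. For real $\lambda$ we have $|\lambda^2+a^2|\le\prod_j|\lambda+i\omega_j|^{1/2}$, so $|\cC_N(a;\omega)|\le1$. Choose $\dim\cV$ such points $\omega$ at which the values determine an element of $\cV$. By Montel's theorem, the values of $\cC_N$ at these points converge along a subsequence to holomorphic functions of $a$ in $|a|<\rho$. For each fixed $a$ the $g_N$ of Lemma \ref{lap} are then bounded, so $\cC_N-g_N\to0$, and $g_N$ converges. A diagonal argument in $\rho$ proves the existence of subsequential limits. It also shows that each of them has the form
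\begin{equation}\label{R}
R(a,b)=\sum_\alpha c_\alpha(a)\,\psi_\alpha(a,b,-a,-b),\qquad c_\alpha\text{ entire}.
\end{equation}
This gives the holomorphic extension. Clearly $R(a,a)=1$. Since $(Q_+)_{22}\ge1$, for $b\ge a>0$ we have $\tr Q_+S\omega\ge a\tr Q_++b-a$. So by \eqref{V}, $R(a,b)$ decays exponentially as $b\to+\infty$.

We now restrict Lemma \ref{Phi} to the plane $x=(a,b,-a,-b)\cos\theta$. The images of the $y_j\wedge y_l$ solve a system which is regular off $\Delta(x)=0$, so they are holomorphic there. The relations $\nabla1=\nabla t=0$ in $\cM$ express $1$ and $t$ through the $y_j$ with polynomial coefficients. By Lemma \ref{ins}, each $\psi_\alpha$ is therefore a combination of these images with coefficients in $\C[x,1/\Delta]$, times the exponential in \eqref{V}. That exponential equals $1$ on the plane. After rescaling $a,b$ we obtain, for the module of case (iii), a homomorphism $\sigma$ from $\Lambda^2\cM$ to meromorphic functions of $(a,b)$, and elements $m_\alpha$ with $\sigma(m_\alpha)=\psi_\alpha(a,b,-a,-b)$.

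Suppose $\ar R\le1$. Then $R$ and all the $c_\alpha(a)$ lie in a $1$-tower $F$ inside an algebraic closure of a field of meromorphic functions. Extend $\sigma$ linearly over $F$, and write $\sum c_\alpha m_\alpha=m'+m''$ according to $W'\oplus W''$. Since $W'$ is trivial, $\sigma(m')\in\sum_\alpha c_\alpha\bar k$. Hence $\sigma(m'')=R-\sigma(m')\in F$.

If $m''\ne0$, it generates $W''\otimes F$. Then $\sigma$ maps this module into $F$, and so vanishes on it by Proposition \ref{P1}. In either case $R=\sigma(m')$.

Thus $R$ satisfies a nontrivial polynomial equation in $R$ and $b$ whose coefficients are entire in $a$. For generic $a>0$, the function $R(a,\cdot)$ is then algebraic, nonzero and exponentially decaying, which is impossible. Hence $\ar R=2$. \qed

\section{Conclusions and open problems}

The number of variables needed for \eqref{C} is set by the square roots alone. For $L\ge2$ it is $L$ at finite $N$. In the bulk, with square roots on both sides of the axis, translation invariance saves exactly one variable. The cases $L=1$ at finite $N$ and $L=2$ in the bulk, treated in \cite{FN}, are therefore the last in which functions of one variable suffice for independent parameters.

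It would be interesting to determine the arity for every pattern of coinciding parameters. Theorem~\ref{T3} settles one pattern. Another is the two-channel average of \cite{FN}, with $|\det(E-H)|$ in the numerator and two independent square roots in the denominator. There two branch points of $w$ merge into a pole, and Proposition \ref{P1} does not apply. We also leave open the analogue of Theorem \ref{T1} for non-Gaussian weights.

\appendix

\section{Simple Galois groups are preserved in towers}\label{appA}

For $v\in F^d$ let $D_v$ be the space of derivations $\xi=\sum\xi_j\partial_j$, $\xi_j\in F$, which kill $v$. For every differential field $F'\supset F$, the subfield $F'_v$ is the common kernel of $D_v$, and so is algebraically closed in $F'$. We use two elementary facts.
\begin{itemize}
\item[(A1)] After discarding some $v_i$ we may assume the $dv_i$ independent. For $f\in F'_v$ write $df=\sum f_i\,dv_i$. Then $d^2f=0$ implies $f_i\in F'_v$ and $f_{il}=f_{li}$. In particular $F(F'_v)$ is a differential field.
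\item[(A2)] The fields $F$ and $F'_v$ are linearly disjoint over $F_v$. To see this, apply $D_v$ to a shortest linear relation in which one coefficient equals $1$.
\end{itemize}
From Picard--Vessiot theory \cite[Ch.~1 and App.~D]{PS} we use the Galois correspondence, and the theorem that the Picard--Vessiot ring is the coordinate ring of a torsor under the Galois group.

\begin{proposition}\label{P2}
Consider a differential module over $\bar k$ whose Galois group $G$ is connected and simple, with trivial centre. Assume that for no $v\in\bar k^d$ it has a basis annihilated by $D_v$. Then its Galois group over every $d$-tower is still $G$.
\end{proposition}

\begin{proof}
Let $\fg$ be the Lie algebra of $G$. Torsors over $\bar k$ are trivial, so in a suitable basis the system is $\partial_jY=A_jY$ with $A_j\in\fg(\bar k)$. Put $A(\xi)=\sum\xi_jA_j$. For an algebraically closed differential field $F$, let $F(G)$ be the function field of $G$, with the derivations extended by this system for the generic element $Y$. Call $F$ \emph{good} if $F(G)_v=F_v$ for all $v\in F^d$.

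\medskip\noindent\emph{Step 1. The field $F$ is good if and only if
\begin{itemize}
\item[{\rm(I)}] $F(G)$ has the same constants as $F$, and
\item[{\rm(II)}] there are no $g\in G(F)$, $v\in F^d$ with $\xi g+gA(\xi)=0$ for all $\xi\in D_v$.
\end{itemize}}
Goodness with $v=0$ gives (I). If (II) fails, the entries of $gY$ lie in $F(G)_v$ and not all of them lie in $F$.

Conversely, (I) says that $F(G)/F$ is a Picard--Vessiot extension with group $G$. The intermediate differential field $F(F(G)_v)$ is stable under this simple group, so it equals $F$ or $F(G)$. In the first case $F(G)_v=F_v$. In the second case the entries of $Y^{\pm1}$ lie in $F[c][1/h]$, for a finite tuple $c$ in $F(G)_v$ and some $0\ne h\in F[c]$. By (A2), $F[c]=F\otimes_{F_v}F_v[c]$. As $F_v$ is algebraically closed, $F_v[c]$ has an $F_v$-point at which $h\neq0$. Evaluation there commutes with $D_v$. It sends $Y$ to some $Y_0\in G(F)$ with $\xi Y_0=A(\xi)Y_0$, and $g=Y_0^{-1}$ violates (II).

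\medskip
By hypothesis $\bar k$ is good. It remains to show that if $F$ is good and $F\subset F'$ is a $d$-step with tuple $u$, then $F'$ is good.

\medskip\noindent\emph{Step 2. We have $F'(G)_u=F'_u$.}
By (A2), $F(G)$ and $F'(G)_u$ are linearly disjoint over $F(G)_u=F_u$. Every element of $F'(G)_u$ is algebraic over $F(G)(F'_u)$. It is therefore algebraic over $F'_u$, and so belongs to it. In particular (I) holds for $F'$.

\medskip
Suppose that (II) fails for $F'$, with $g$ and $v$, the $dv_i$ being independent. Then $Z=gY$ has entries in $F'(G)_v$, and
\begin{equation}\label{B}
\partial_jZ\,Z^{-1}=\partial_jg\,g^{-1}+gA_jg^{-1}=\sum_iB_i\,\partial_jv_i,\qquad B_i\in\fg(F').
\end{equation}
By (A1) the entries of the $B_i$ lie in $F'_v$.

Let $\delta:F'\to\Omega$ be the universal $F$-linear derivation. The $\partial_j$ act on $\Omega$ by $\partial_j(a\,\delta f)=\partial_ja\,\delta f+a\,\delta\partial_jf$. Extend $\delta$ to $F'(G)$, with values in $F'(G)\otimes\Omega$, by $\delta Y=0$. It still commutes with the $\partial_j$. For a function $f$ of $v$ put $\delta_vf=\delta f-\sum_if_i\,\delta v_i$. This is a derivation, and $f_{il}=f_{li}$ gives
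\begin{equation}\label{dv}
\partial_j(\delta_vf)=\sum_i\partial_jv_i\;\delta_vf_i .
\end{equation}
Hence $\cN=\mathrm{span}_{F'}\{\delta_vf:f\in F'_v\}$ is stable under the $\partial_j$. We have $\delta_vZ=\zeta Z$, where
\[
\zeta=\delta g\,g^{-1}-\sum_iB_i\,\delta v_i\in\fg\otimes\Omega .
\]

\noindent\emph{Step 3. We have $\zeta\in\fg\otimes\cN$.}
By \eqref{dv} and \eqref{B},
\[
\partial_j(\delta_vZ)=\sum_i\partial_jv_i\,\delta_v(B_iZ)\equiv\partial_jZ\,Z^{-1}\delta_vZ\pmod\cN .
\]
So all the $\partial_j$ kill $Z^{-1}\zeta Z$ modulo $\cN$.

The space $\Omega$ is spanned by the $\delta f$ with $f\in F'_u$. These are killed by $D_u$, taken with coefficients in $F$. Choose a basis of $\Omega/\cN$ among their images. Each coordinate functional $\lambda$ of this basis commutes with $D_u$. Thus $Z^{-1}\lambda(\zeta)Z$ has entries in $F'(G)_u$, and so in $F'$ by Step 2. But $Z$ is a generic element of $G$ over $F'$. Hence $\lambda(\zeta)$ is central in $\fg(F')$, and so is zero.

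\medskip\noindent\emph{Step 4. Descent to $F$.}
Choose a transcendence basis $(t_\alpha)$ of $F(F'_v)/F$ inside $F'_v$, and complete it to a transcendence basis $\mathcal B$ of $F'/F$. Let $\vartheta_j$ be the derivation of $F'$ which equals $\partial_j$ on $F$ and kills $\mathcal B$. Then $\vartheta_j=\partial_j-\lambda_j\delta$ for a linear functional $\lambda_j$ on $\Omega$.

For $f\in F'_v$ we can write $\delta f=\sum c_\alpha\delta t_\alpha$, whence $\vartheta_jf=\partial_jf-\sum c_\alpha\partial_jt_\alpha$. So all the vectors $(\vartheta_jf)_j$ with $f\in F'_v$ lie in the span of the $dv_i$, which has dimension at most $d$. Moreover $\lambda_j(\delta_vf)=\sum_if_i\vartheta_jv_i-\vartheta_jf$. By \eqref{B} and Step 3,
\[
\vartheta_jg\,g^{-1}+gA_jg^{-1}=\sum_iB_i\,\vartheta_jv_i-\lambda_j(\zeta)=\sum_\nu C_\nu\,\vartheta_jf^{(\nu)}
\]
for finitely many $f^{(\nu)}\in F'_v$ and $C_\nu\in\fg(F')$, independent of $j$. By the dimension bound, the right side can be rewritten using at most $d$ of the $f^{(\nu)}$, which we call $v'_i$:
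\begin{equation}\label{desc}
\vartheta_jg\,g^{-1}+gA_jg^{-1}=\sum_iB'_i\,\vartheta_jv'_i .
\end{equation}

The entries of $g^{\pm1}$, $B'_i$ and $v'$ generate a finite \'etale algebra over $F[\mathcal B_0][1/h]$, for some finite $\mathcal B_0\subset\mathcal B$ and $0\ne h\in F[\mathcal B_0]$. Derivations extend uniquely through \'etale maps, so the $\vartheta_j$ preserve this algebra. Give the elements of $\mathcal B_0$ rational values at which $h\ne0$. Since $F$ is algebraically closed, this extends to an $F$-homomorphism $\phi$ from the algebra to $F$. We have $\phi\vartheta_j=\partial_j\phi$ on $F[\mathcal B_0][1/h]$, and hence everywhere by the same uniqueness. Applying $\phi$ to \eqref{desc} shows that $\phi(g)$ and $\phi(v')$ violate (II) for $F$. This contradiction completes the proof.
\end{proof}

\section{Galois groups of the one-fold integrals}\label{appB}

Let $G\subset PGL_n$ be the Galois group of $\mathrm{End}\,\cM$ over $\bar k$. We show that $G=PGL_n$ in cases (i) and (ii), and that $G$ is $PSp_4$ or $PGL_4$ in case (iii). We then check the remaining hypothesis of Proposition \ref{P2}.

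\medskip\noindent\emph{Restriction to a line.}
The Galois group of a connection is the stabiliser of all horizontal subbundles of its tensor constructions. It therefore contains the Galois group of the restriction to any curve not lying in the singular locus. We restrict to $x_j=a_j+s$ in case (i) and to $x_j=sa_j$ otherwise. In cases (i) and (ii) the $a_j$ are taken linearly independent over $\mathbb Q$. In case (iii) they are $(\alpha,\beta,-\alpha,-\beta)$, with $0<\alpha<\beta$ and $\alpha/\beta$ irrational. Let $G_1\subset PGL_n$ be the projective Galois group on this line.

\medskip\noindent\emph{The group $G_1$ is irreducible.}
Put $P_a=\prod(t-a_j)$ and $\mathcal R=\C[t,1/P_a]\,e^{-\epsilon t^2/2}P_a^{-1/2}$. This is a simple $\C[t,\partial_t]$-module. Indeed, differentiation lowers the order of a nonzero element without bound at each $a_j$, and down to zero at any other point. So a nonzero submodule agrees with $\mathcal R$ locally everywhere.

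The cokernel of $\partial_t$ on $\mathcal R[s]e^{-st}$ is $\mathcal R$ itself, with $s$ acting as $\partial_t$ and $\partial_s$ as $-t$. It is thus a simple $\C[s,\partial_s]$-module. After the substitution $t\to t+s$ or $t\to st$, its localisation over $\C(s)$ is the restriction of $\cM$, up to a twist of rank one. So that restriction is irreducible.

\medskip\noindent\emph{The group $G_1$ contains a torus and is connected.}
If $\epsilon=0$, the matrix \eqref{A} on the line is $-\diag(a_j)+A_0/s$, and all diagonal entries of $A_0$ are equal. If $\epsilon=1$, it is $-\diag(0,s+a_1,\dots,s+a_L)+\sum_j(\frac12e_{0j}-e_{j0})$. The formal splitting lemma \cite[Ch.~3]{PS} diagonalises the system over $\C((1/s))$. For $\epsilon=1$ one first splits off the index $0$. The exponential factors are $e^{-a_js}$ for $\epsilon=0$, and $1$ together with $e^{-s^2/2-a_js}$ for $\epsilon=1$.

The projective formal Galois group at infinity, a subgroup of $G_1$, is therefore a maximal torus of $PGL_n$ in cases (i) and (ii). In case (iii) it is a two-dimensional torus.

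The component group of $G_1$ corresponds to an extension of $\C(s)$ unramified outside $0$ and $\infty$, that is, to some $\C(s^{1/r})$. The formal group at infinity is connected, so $r=1$. Thus $G_1$ is connected and $G_1\subset G$.

\medskip\noindent\emph{Identification of $G$.}
In cases (i) and (ii), the Lie algebra of $G_1$ is spanned, in a suitable basis, by the diagonal torus and by the $e_{jl}$ with $(j,l)$ in a transitive relation. Irreducibility forces all pairs to occur. So $G=PGL_n$.

In case (iii) it is an irreducible subalgebra of $\mathfrak{sl}_4$ of rank at least two, hence $\mathfrak{so}_4$, $\mathfrak{sp}_4$ or $\mathfrak{sl}_4$. The residue $A_0$ is diagonalisable with eigenvalues $0,-2,-2,-2$. By the normal form at a regular singular point, the monodromy at $s=0$ is the exponential of a nilpotent matrix of rank at most one. This matrix is nonzero. Otherwise the integral
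\[
\int_\beta^\infty e^{-st}\big[(t^2-\alpha^2)(t^2-\beta^2)\big]^{-1/2}dt,
\]
which is $s$ times the value of a solution on the class $1$, would be meromorphic at $0$, whereas its derivative behaves like $\log s$. Since $\mathfrak{so}_4$ contains no matrix of rank one, $G_1$ is $PSp_4$ or $PGL_4$. So is $G$, because $\mathfrak{sp}_4$ is maximal in $\mathfrak{sl}_4$.

\medskip\noindent\emph{No basis of $\mathrm{End}\,\cM\otimes\bar k$ is annihilated by $D_v$.}
Let $v\in\bar k^d$. By the choice of $d$, some $z$ among the $x_j$ (if $\epsilon=1$), or among the $x_j-x_1$ (if $\epsilon=0$), is transcendental over $\C(v)$. Choose an algebraically closed subfield $\kappa\supset\C(v)$ such that $z\notin\kappa$ and $\bar k$ is algebraic over $\kappa(z)$. Embed $\bar k$ in the Puiseux series in $1/z$ over $\kappa$.

Suppose that a basis annihilated by $D_v$ exists. Its coordinates and the $x_j$ lie in $\kappa((\tau))$ for some $\tau=z^{-1/r}$. The derivation $\xi=\tau\,d/d\tau$ belongs to $D_v$. We obtain an invertible matrix $U$ over $\kappa((\tau))$ with $\xi U=\mathrm{ad}A(\xi)\,U$.

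The logarithmic terms of \eqref{A} contribute $O(1)$ to $A(\xi)$. The last sum, when present, has half the pole order of the first. Hence, modulo scalar matrices,
\[
A(\xi)=\tau^{-\nu}\big(D+O(\tau)\big),\qquad\nu\ge1,
\]
with $D$ diagonal and not scalar. It follows that $(\xi^jU)U^{-1}=\tau^{-j\nu}\big((\mathrm{ad}D)^j+O(\tau)\big)$ has a pole of order exactly $j\nu$ for every $j$. But $\xi$ does not increase pole orders, so these orders are bounded. This is a contradiction.

\medskip\noindent\emph{Proof of Proposition \ref{P1}.}
By Proposition \ref{P2}, the Galois group of $\cM\otimes F$ has projective image $G$ for every $d$-tower $F$. If $G=PGL_n$, it contains $SL_n$, which acts irreducibly on all exterior powers. In case (iii) we then take $W'=0$.

If $G=PSp_4$, the Galois groups over $\bar k$ and over $F$ lie between $Sp_4$ and the group of symplectic similitudes. Then $\Lambda^2\cM\otimes\bar k=W'\oplus W''$, with dimensions $1$ and $5$, and $W''\otimes F$ is irreducible. Moreover $W'\otimes W'\cong\Lambda^4\cM\otimes\bar k$. This module is trivial, because $\tr A=-d\log\Delta(x)$ on the plane. As $\bar k$ contains square roots, $W'$ is trivial too. \qed

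\end{document}
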